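# Which Predictors Does the Sparse Synthetic Control Select?

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparse synthetic control fixes the weight of one predictor, the anchor, and puts an $l_1$ penalty on the others in order to keep the predictors that drive the outcome. This paper derives what it does keep. In a linear factor model with Gaussian predictors there is a sharp threshold at $2d$ nuisance predictors, where $d\le 2s\log(eJ/s)$ if the oracle uses $s$ of the $J$ donors. Below the threshold, a moderately small penalty keeps only the anchor. Above it, the penalty selects nuisance predictors and drops every useful predictor other than the anchor. Above the threshold we also find the probability that each predictor is selected. It is approximately $\Phi(-\tau/|b|)$, where $b$ is the predictor's imbalance under the oracle weights and $\tau$ solves one explicit equation. A finite sample version of the bias towards badly matched predictors holds for arbitrary outcomes, every penalty level and every local solution.

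**keywords**: synthetic controls, predictor weights, lasso, phase transitions, random linear programs.

## 1 Introduction

A synthetic control is a weighted average of donor units chosen to resemble a treated unit on a list of predictors (Abadie and Gardeazabal (2003), Abadie, Diamond, and Hainmueller (2010, 2015)). Each predictor receives a weight in the match, and these weights are often read as measures of importance. Vives-i-Bastida (2022) turns them into a selection device. His *sparse* synthetic control adds an $l_1$ penalty on the predictor weights to the validation loss. Since the match does not depend on the scale of the weights, the weight of one predictor is fixed at one. We call this predictor the anchor.

We ask which property of a predictor determines whether it survives this penalty. The answer is its imbalance. A predictor pulls on the donor weights with a force proportional to its weight times its imbalance, while the penalty charges only for the weight. Badly matched predictors are therefore the cheapest way to steer the donor weights towards a good validation fit. Useful predictors, which a good synthetic control already matches, exert almost no force.

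We make this precise in three results. The first is a phase transition. Suppose, as in Vives-i-Bastida (2022), that the oracle donor weights match the useful predictors and no others. Let $d$ be the statistical dimension of the cone of feasible directions at the oracle, and let $T$ be the number of validation periods. For penalties between the orders $T^{-1}$ and $T^{-1/2}$, the method selects nothing beyond a useful anchor when there are fewer than $2d$ nuisance predictors. When there are more than $2d$, it selects nuisance predictors only. The transition has width $O(\sqrt d)$. In the second regime both conclusions of the model selection theorem in that paper are reversed.

The second result is the selection law. If predictor $k$ has imbalance $b_k$ under the oracle weights, then above the threshold
$$
P(k\text{ is selected})\approx\Phi\Big(-\frac{\tau}{|b_k|}\Big),\qquad\text{where}\quad\sum_k\Phi\Big(-\frac{\tau}{|b_k|}\Big)=d .
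$$
Here $\Phi$ is the standard normal distribution function, and the error bound does not depend on the number of predictors. The third result needs no outcome model. Once the list contains of order $s\log(eJ/s)$ columns of pure noise, no local solution with at most $s$ active donors selects a well matched predictor.

The closest work concerns the unpenalized program. Klößner et al. (2018) show that cross-validated predictor weights need not be unique. Kaul et al. (2022) show that covariates become irrelevant when all outcome lags are included. Kuosmanen et al. (2021) and Malo et al. (2023) find that the optimum often puts all weight on one predictor, as in our first regime. Most recently, Abadie and Shang (2026), building on Becker and Klößner (2018), characterize the attainable donor weights and the linear conditions under which predictor weights rationalize them. We start from the same conditions. These papers do not determine which of the many rationalizing weights a penalty picks, or with what probability.

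Our tools come from the theory of random convex programs. Thresholds at twice a dimension go back to Wendel (1962) and Cover (1965). For general cones see Gordon (1988), Amelunxen et al. (2014) and Han and Ren (2022). Bakhshi, Ostrowski, and Tikhomirov (2024) and Stojnic (2024) compute the limiting optimal value of Gaussian linear programs, and the function $F$ in our appendix is the conic version of the one in Stojnic's formula. We need more than the value: we locate the norm of the optimizer, non-asymptotically and for any number of constraints, and find the probability that each constraint binds.

Section 2 reduces selection to a linear program. Section 3 states the three theorems, and Section 4 gives two illustrations. All proofs are in the appendix.

## 2 The Price of a Synthetic Control

There is a treated unit $0$, donors $1,\dots,J$ with $J\ge2$, and $K$ predictors. Predictor $k$ takes the value $x_k$ for the treated unit and the values $z_k\in\mathbb R^J$ for the donors. For donor weights $w$ in the simplex $\Delta$, its *imbalance* is $r_k(w)=z_k'w-x_k$. Given predictor weights $v\ge0$, the lower level solutions are
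$$
\psi(v)=\operatorname*{argmin}_{w\in\Delta}\sum_{k=1}^K v_k\,r_k(w)^2 .
$$
Let $e_t=(Y_{jt}-Y_{0t})_{j\le J}$ be the outcome gaps in validation period $t$, and let $\hat\Sigma=T^{-1}\sum_t e_te_t'$. The validation loss is $\hat Q(w)=w'\hat\Sigma w$. With predictor 1 as the anchor and $\lambda>0$, the sparse synthetic control solves
$$
\min_{v,w}\ \hat Q(w)+\lambda\sum_{k\ge2}v_k\qquad\text{s.t.}\quad v\ge0,\quad v_1=1,\quad w\in\psi(v). \tag{1}
$$
A solution exists, because the feasible set is closed and the sublevel sets are bounded. We write $(\hat v,\hat w)$ for any solution and $\hat S=\{k\ge2:\hat v_k>0\}$ for the selected set.

The validation loss of a solution is nondecreasing in $\lambda$, as one sees by adding the optimality inequalities for two values of $\lambda$. The original algorithm tunes $\lambda$ on this same loss, so the smallest point of its grid is always a best choice. Small penalties are thus the leading case.

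The feasible directions at $w$ form the cone
$$
D(w)=\{u\in\mathbb R^J:\ \mathbf 1'u=0,\ \ u_j\ge0\text{ whenever }w_j=0\}.
$$
Define the *price* $p(w)$ as the infimum of $\sum_{k\ge2}v_k$ over all $v$ such that $(v,w)$ is feasible in (1). Then $\hat w$ minimizes $\hat Q+\lambda p$.

**Lemma 1 (Price).** *For every $w\in\Delta$,*
$$
p(w)=\sup\big\{-r_1(w)\,z_1'u\ :\ u\in D(w),\ \ r_k(w)\,z_k'u\le1\text{ for all }k\ge2\big\}. \tag{2}
$$
*For any local solution $(\hat v,\hat w)$ of (1), with (2) evaluated at $\hat w$, the following hold.*

1. *If $k\in\hat S$, then $r_k(\hat w)z_k'u=1$ for every maximizer $u$ of (2).*
2. *Delete constraint $k$ from (2), and suppose the value remains finite. If some maximizer of the smaller program has $r_k(\hat w)z_k'u<1$, then $k\notin\hat S$. If all of them have $r_k(\hat w)z_k'u>1$, then $k\in\hat S$.*
3. *If $\hat S\neq\emptyset$, no $w\in\Delta$ matches all the predictors in $\hat S\cup\{1\}$ exactly.*

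Part 3 already rules out the intended behavior. If there are at least two useful predictors and they can be matched jointly, the support of $\hat v$ is never the useful set. It remains to find out what is selected instead.

## 3 Theoretical Results for a Linear Factor Model

Suppose that untreated outcomes follow
$$
Y_{it}=\delta_t+\theta_t'Z_i+f_t'\mu_i+\epsilon_{it},
$$
where $Z_i$ collects the predictors of unit $i$, $f_t$ are unobserved factors and $\mu_i$ are their loadings. Predictor $k$ is a nuisance predictor if $\theta_{tk}=0$ for all $t$, and is useful otherwise. As in Vives-i-Bastida (2022), we hold $J$ and $K$ fixed and let $T\to\infty$. The penalty may depend on the data, in which case conditions on $\lambda$ are meant in probability.

**Assumption 1 (Regular oracle).** *Conditional on the predictors:*

- *$\sqrt T(\hat\Sigma-\Sigma)$ converges in distribution to a centered Gaussian matrix $\Xi$, where $\Sigma$ is positive definite.*
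- *The oracle $w^*=\operatorname{argmin}_{w\in\Delta}w'\Sigma w$ has support $A$ of size $s\ge2$, and $(\Sigma w^*)_j>w^{*\prime}\Sigma w^*$ for $j\notin A$.*
- *The covariance matrix of $\Xi w^*$ is nonsingular.*

**Assumption 2 (Gaussian predictors).** *The vectors $z_1,\dots,z_K$ are independent $N(0,I_J)$. The oracle $w^*$ and the oracle imbalances $b_k=r_k(w^*)$ are nonrandom, so that $x_k=z_k'w^*-b_k$.*

Assumption 2 is a Gaussian version of the design in Theorem 2 of Vives-i-Bastida (2022), where the treated unit equals the oracle combination plus a residual. Here we condition on the residual.

The two assumptions are compatible with any $w^*$ with $s\ge2$, any $b$ and any set of useful predictors. Take a single factor. Let all $\theta_{tk}$, $f_t$ and $\epsilon_{it}$ be independent centered normals with variances $\vartheta_k\ge0$, $1$ and $1$, and set
$$
\mu=(\mu_1,\dots,\mu_J)'=\mathbf 1_{A^c}-w^*-\sum_k\vartheta_kb_kz_k,\qquad \mu_0=\mu'w^*-1 .
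$$
On $\Delta$ the risk is $\sum_k\vartheta_kr_k(w)^2+(\mu'w-\mu_0)^2+1+\|w\|^2$, with gradient $2\cdot\mathbf 1_{A^c}$ at $w^*$. The covariance of $\Xi w^*$ is $(w^{*\prime}\Sigma w^*)\Sigma+\Sigma w^*w^{*\prime}\Sigma$. So Assumption 1 holds. If the oracle matches the useful predictors, these loadings do not depend on the predictors.

Let $D=D(w^*)$ and let $\Pi_D$ be the Euclidean projection onto $D$. The *statistical dimension* of $D$ (Amelunxen et al. (2014)) is $d=\mathbb E\|\Pi_Dh\|^2$ for $h\sim N(0,I_J)$. The norm of the projection is the distance to the polar cone, so
$$
d=\mathbb E\min_{a\in\mathbb R}\Big[\sum_{j\in A}(h_j-a)^2+\sum_{j\notin A}(h_j-a)_+^2\Big]. \tag{3}
$$
Thus $d$ depends only on $s$ and $J$, is at least $s-1$, and equals $J-1$ when $s=J$. Taking $a^2=2\log(J/s)$ and using $\mathbb E(h_1-a)_+^2\le e^{-a^2/2}$ gives $d\le2s\log(eJ/s)$.

Our first result is set under the oracle match condition (A3.2) of Vives-i-Bastida (2022), the most favorable case considered there.

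**Theorem 1 (Phase Transition).** *Let Assumptions 1 and 2 hold. Suppose $b_k=0$ for the $k_1$ useful predictors, which include the anchor, and $b_k\ne0$ for the $k_2$ nuisance predictors. There are universal constants $c,C>0$ such that, for every $t>0$, each conclusion below has a probability whose lower limit as $T\to\infty$ is at least $1-Ce^{-ct^2}$.*

1. *Suppose $\sqrt{k_2/2}\ge\sqrt d+t$. If $\lambda\to0$, then $\hat S$ contains no useful predictor. If $\lambda\sqrt T\to0$, then $\hat S$ also contains at least $s-1$ nuisance predictors, and $\psi(\hat v)=\{\hat w\}$.*
2. *If $\sqrt{k_2/2+1}\le\sqrt d-t$ and $\lambda T\to\infty$, then $\hat S=\emptyset$. If $\sqrt{k_2/2+k_1}\le\sqrt d-t$, then $\hat S=\emptyset$ for any sequence of positive penalties.*
3. *If $\lambda\sqrt T\to\infty$, then $\hat S=\emptyset$, whatever $k_1$ and $k_2$ are.*

For $T^{-1}\ll\lambda\ll T^{-1/2}$, the selected set therefore changes from empty to entirely spurious at $k_2=2d+O(\sqrt d)$. The location does not depend on how many useful predictors there are or how strongly they affect the outcome. Above the threshold the useful predictors do not improve the estimate either: Lemma 2 in the appendix shows that $\hat w$ is within $o_p(T^{-1/2})$ of the synthetic control fitted to the validation outcomes alone.

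Theorem 1 of Vives-i-Bastida (2022) states that, when $\lambda\to0$ and $\psi$ is injective, nuisance predictors are dropped and, under A3.2, useful ones are kept. Literal injectivity cannot hold under A3.2 with two useful predictors, since $w^*\in\psi(v)$ for every $v$ supported on them. The proof there uses the hypothesis to obtain a unique lower level solution. Under that reading the theorem fails, and Section 4 gives a small example. The gap is that the multiplier on the lower level conditions is proportional to $\lambda u$, with $u$ as in (2). It shrinks with $\lambda$, so the penalty never becomes negligible in the first order condition for $v_k$.

Next we drop the oracle match condition and allow arbitrary imbalances and any anchor. Let $\beta_1\ge\beta_2\ge\dots$ be the numbers $|b_2|,\dots,|b_K|$ in decreasing order, followed by zeros. We read $\Phi(-\tau/0)$ as $0$.

**Theorem 2 (Selection Law).** *Let Assumptions 1 and 2 hold and let $\lambda\to0$. If $b_1=0$, let also $\lambda\sqrt T\to0$. Suppose that for some $\eta\in(0,1)$,*
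$$
\beta_{\lceil(2+\eta)d\rceil}\ \ge\ \eta\,\beta_{\lceil d\rceil}\ >\ 0, \tag{4}
$$
*and let $\tau>0$ be the unique solution of $\sum_{k\ge2}\Phi(-\tau/|b_k|)=d$. Then for every $k\ge2$ and $\varepsilon\in(0,1)$, all limit points of $P(k\in\hat S)$ as $T\to\infty$ lie in*
$$
\Big[\Phi\Big(\frac{-\tau}{(1-\varepsilon)|b_k|}\Big)-\alpha,\ \ \Phi\Big(\frac{-\tau}{(1+\varepsilon)|b_k|}\Big)+\alpha\Big],\qquad \alpha=C\varepsilon^{-2}e^{-c\varepsilon^4d},
$$
*where $c,C>0$ depend only on $\eta$. In particular,*
$$
\limsup_{T\to\infty}\ \max_{k\ge2}\Big|P(k\in\hat S)-\Phi\Big(-\frac{\tau}{|b_k|}\Big)\Big|\le Cd^{-1/5}.
$$

Condition (4) says that we are above the threshold without having to count negligible imbalances. It allows any number of further predictors.

The law has three consequences. First, given $w^*$ and $b$, the coefficients $\theta_t$ play no role. A decisive predictor and an irrelevant one with the same imbalance have the same chance of selection. Second, that chance increases with the imbalance, from $0$ towards $1/2$. If $4d$ predictors have imbalance one and $d$ is large, each is selected with probability about $0.25$. One further predictor has probability about $0.43$ if its imbalance is $4$, and about $0.003$ if it is $1/4$. So the loss of the useful predictors is not an artifact of exact matching. Third, when $K=O(d)$ the expected size of $\hat S$ is $d+O(d^{4/5})$. The sparsity of $\hat v$ reflects the geometry of the donor weights and carries no information about the number of useful predictors.

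Program (1) breaks lower level ties in favor of the validation loss, a convention that Abadie and Shang (2026) criticize. The conclusions $\hat S=\emptyset$ rely on it. Part 1 of Theorem 1 with $\lambda\sqrt T\to0$, and Theorem 2, do not. In those cases the proofs show that $\psi(\hat v)$ is a single point. The solution is then feasible under any tie-breaking rule, and it is a limit of feasible pairs with strictly positive $v$. Such restrictions only shrink the feasible set, so their solutions also solve (1).

Our last result drops Assumptions 1 and 2. Call a predictor *pure noise* if its $J+1$ values are independent draws from a fixed log-concave, sub-Gaussian distribution with unit variance. Normal and uniform predictors are examples. Write $\operatorname{range}(z)=\max_jz_j-\min_jz_j$.

**Theorem 3 (Finite Samples).** *Let $1\le s\le J$. Suppose that the predictors other than the anchor include $n\ge Cs\log(eJ/s)$ independent pure noise predictors. With probability at least $1-e^{-cn}$, the following holds simultaneously for all outcomes, all values of the other predictors and all $\lambda>0$. At every local solution of (1) with at most $s$ active donors,*
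$$
|r_k(\hat w)|\cdot\operatorname{range}(z_k)\ \ge\ c/\sqrt s\qquad\text{for every }k\in\hat S .
$$
*The constants $c,C>0$ depend only on the noise distribution.*

The other predictors may include lagged outcomes. Suppose one of them has range at most $R$ and is matched exactly by some weights $w^*$. Then $|r_k(\hat w)|\le R\|\hat w-w^*\|_1/2$, so it is dropped whenever $\|\hat w-w^*\|_1<2c/(R^2\sqrt s)$. The method cannot both estimate $w^*$ accurately and report the predictors that $w^*$ matches.

## 4 Two Illustrations

Consider first two donors, $w^*=(1/2,1/2)$, and outcomes satisfying Assumption 1. Let $m=w_1-w_2$. Take two useful predictors with imbalances $r_1=m$ and $r_2=2m$, and two nuisance predictors with $r_3=m-2$ and $r_4=m+2$. The lower level solution is always unique. It is
$$
m=\frac{2(v_3-v_4)}{1+4v_2+v_3+v_4},
$$
truncated to $[-1,1]$. The cheapest way to obtain $m>0$ is $v_3=m/(2-m)$ with $v_2=v_4=0$, and the case $m<0$ is symmetric. Hence $p=|m|/(2-|m|)$, and predictor 2 is never selected. Write $\hat Q=\hat a(m-\tilde m)^2+\text{const}$, where $\tilde m$ is the least squares estimate. A nuisance predictor is selected exactly when $|\tilde m|>\lambda/(4\hat a)$. Since $\sqrt T\tilde m$ has a nondegenerate normal limit, this has probability tending to one when $\lambda\sqrt T\to0$.

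Consider next the size of the threshold in the California tobacco study. Abadie, Diamond, and Hainmueller (2010) use five of 38 donors. Setting $a=1$ in (3) gives $d\le10+33\,\mathbb E(h_1-1)_+^2<12.5$, so $2d<25$. The extended data set in Vives-i-Bastida (2022) adds 33 predictors. Those predictors are neither Gaussian nor independent, so this calculation does not invalidate that application. It does show that the threshold lies within the sizes for which the method was designed.

## 5 Conclusion

An anchored $l_1$ penalty on predictor weights looks for the cheapest way to hold the donor weights in place. With few nuisance predictors it keeps the anchor alone. With more than $2d$ it keeps about $d$ predictors, favoring those that are badly matched. The resulting donor weights can still be consistent, but the selected predictors should not be read as the ones that matter for the outcome.

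The sharp constants are proved for independent Gaussian predictors and a long validation period. Theorem 3 is much more general but is not sharp. Finding the selection law for correlated predictors, and for programs that also penalize the lower level problem, remains open.

## Appendix

We write "w.p.a.1" for "with probability approaching one as $T\to\infty$, conditional on the predictors". In such statements constants may depend on the predictors. Let $L=\{u:\mathbf 1'u=0,\ u_j=0\text{ for }j\notin A\}$. This is a subspace of $D$ of dimension $s-1$, and $\Pi_L\Sigma w^*=0$ by optimality of $w^*$.

### A.1 Proof of Lemma 1

The lower level problem is convex, so $w\in\psi(v)$ if and only if
$$
\sum_kv_k\,r_k(w)\,z_k'u\ge0\qquad\text{for all }u\in D(w). \tag{5}
$$
The cone $D(w)$ is polyhedral. Hence $p(w)$ is the value of a linear program in $v$, and its dual is (2). The dual is feasible at $u=0$, so the two values agree, and both are attained when finite.

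For fixed $\hat w$, the feasible $v$ form a convex set and the objective is linear in $v$. So at a local solution $\hat v$ attains $p(\hat w)$. Part 1 is complementary slackness.

For part 2, a maximizer of the smaller program that satisfies constraint $k$ strictly also maximizes (2), so $k\notin\hat S$ by part 1. Conversely, if $\hat v_k=0$, deleting predictor $k$ does not change the value. Any maximizer of (2) then maximizes the smaller program and satisfies constraint $k$.

For part 3, suppose some $w$ matches all predictors in $\hat S\cup\{1\}$. The lower level minimum is then zero, so $r_1(\hat w)=0$. By (2), $p(\hat w)=0$, and hence $\hat S=\emptyset$. ∎

### A.2 Two auxiliary lemmas

Say that the predictors *surround* the oracle if every nonzero $u\in D$ has $b_kz_k'u>0$ for some $k\ge2$. Define
$$
U(w)=\{u\in D:\ r_k(w)z_k'u\le1\text{ for all }k\ge2\}.
$$
Surrounding is equivalent to boundedness of $U(w^*)$. Let $\tilde w$ minimize $\hat Q$ over $\Delta$.

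**Lemma 2 (Donor Weights).** *Fix predictors that surround the oracle. Let Assumption 1 hold and $\lambda\to0$. The sets $U(w)$ are uniformly bounded for $w$ near $w^*$, $\hat w\to w^*$ in probability, and $\hat w$ has support $A$ w.p.a.1. If $\lambda\sqrt T\to0$, then $\sqrt T(\hat w-w^*)$ converges to a centered nondegenerate normal law on $L$, and $\hat w-\tilde w=o_p(T^{-1/2})$.*

*Proof.* By compactness of the unit sphere, there are $\kappa>0$ and a neighborhood $N$ of $w^*$ in $\Delta$ such that $\max_{k\ge2}r_k(w)z_k'u\ge\kappa\|u\|$ for $u\in D$ and $w\in N$. We may assume that the coordinates in $A$ are positive on $N$. Then $\|u\|\le1/\kappa$ on $U(w)$. Since each $r_k$ is affine,
$$
U(w)\subset\big(1+C\|w-\bar w\|\big)\,U(\bar w)\qquad\text{for }w,\bar w\in N. \tag{6}
$$
Therefore $p_A(w)=\max_{u\in U(w)}\{-r_1(w)z_1'u\}$ is Lipschitz on $N$. On $N$ we have $D\subset D(w)$, so $p\ge p_A$, with equality when $w$ has support $A$.

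Since $\hat Q(\hat w)\le\hat Q(w^*)+\lambda p(w^*)$ and $p(w^*)<\infty$, we get $\hat w\to w^*$ in probability. Let $m$ be the mass of $\hat w$ outside $A$, and let $w^\circ$ be obtained by moving this mass to a fixed donor in $A$. We have $\hat\Sigma(\hat w+w^\circ)\to2\Sigma w^*$. By the strict inequalities in Assumption 1, w.p.a.1,
$$
\hat Q(\hat w)-\hat Q(w^\circ)=(\hat w-w^\circ)'\hat\Sigma(\hat w+w^\circ)\ge cm .
$$
Also $p(w^\circ)-p(\hat w)\le p_A(w^\circ)-p_A(\hat w)\le Cm$. Optimality of $\hat w$ gives $cm\le C\lambda m$, so $m=0$ w.p.a.1.

Thus, w.p.a.1, $\hat w$ is a local minimizer of $\hat Q+\lambda p_A$ on $w^*+L$. As $p_A$ is Lipschitz, $\|\Pi_L\hat\Sigma\hat w\|\le C\lambda$, that is,
$$
\Pi_L\hat\Sigma(\hat w-w^*)=-\Pi_L(\hat\Sigma-\Sigma)w^*+O(\lambda).
$$
The same argument gives this equation for $\tilde w$, without the last term. The restriction of $\Pi_L\hat\Sigma$ to $L$ converges to an invertible map, and the remaining claims follow. ∎

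The next lemma is a standard consequence of Gordon's comparison theorem. We use the theorem in the form given by Thrampoulidis, Oymak, and Hassibi (2015). Let $G,g,h$ have independent standard normal entries, let $\mathcal U,\mathcal Y$ be compact sets of unit vectors, and let $f$ be continuous. Then
$$
P\Big(\min_{u\in\mathcal U}\max_{y\in\mathcal Y}\{y'Gu+f(u,y)\}\le0\Big)\le2P\Big(\min_{u\in\mathcal U}\max_{y\in\mathcal Y}\{g'y+h'u+f(u,y)\}\le0\Big). \tag{7}
$$

**Lemma 3 (Feasibility).** *Let $G$ be an $(n+m)\times J$ standard Gaussian matrix, $q\in\mathbb R^{n+m}$, $\mathcal K=\mathbb R_+^n\times\mathbb R^m$ and $\sigma^2=\mathbb E\|\Pi_{\mathcal K}(g-q)\|^2$. Each of the following holds with probability at least $1-Ce^{-ct^2}$, for universal $c,C$.*

1. *If $m=0$ and $\sigma\ge\sqrt d+t$, no unit vector $u\in D$ satisfies $Gu\le q$.*
2. *If $\sigma\le\sqrt d-t$, some $u\in D$ satisfies $(Gu)_k<q_k$ for $k\le n$ and $(Gu)_k=q_k$ for $k>n$.*

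*Proof.* The variables $X_1=\|\Pi_{\mathcal K}(g-q)\|$ and $X_2=\|\Pi_Dh\|$ are 1-Lipschitz functions of Gaussian vectors. Their variances are at most one, so their means are within one of $\sigma$ and $\sqrt d$. By Gaussian concentration, $|X_1-\sigma|<t/2$ and $|X_2-\sqrt d|<t/2$ outside an event of probability $Ce^{-ct^2}$. Recall that the maximum of $a'y$ over unit vectors $y$ in a closed convex cone is at most the norm of the projection of $a$, with equality if that projection is nonzero. Below, $u$ and $y$ range over the unit vectors of $D$ and $\mathcal K$.

In case 1, $\min_u\max_y\{y'(g-q)-h'u\}\ge X_1-X_2>0$. By (7) and symmetry, with the stated probability each $u$ has a $y\ge0$ with $y'(Gu-q)>0$.

In case 2, $\min_y\max_u\{h'u-y'(g-q)\}\ge X_2-X_1>0$. By (7) applied to $-G'$, with the stated probability each $y$ has a $u$ with $y'(Gu-q)<0$. Suppose that the convex sets $\{Gu-q:u\in D\}$ and $(-\infty,0)^n\times\{0\}$ were disjoint. Separation would give a unit vector $y$ with $y'(Gu-q)\ge y'\zeta$ for all $u\in D$ and all $\zeta$ in the second set. This forces $y\in\mathcal K$ and $y'(Gu-q)\ge0$ on $D$, a contradiction. ∎

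### A.3 Proof of Theorem 1

We use two general position properties that hold almost surely. First, any $s-1$ or fewer of the vectors $\Pi_Lz_k$ are linearly independent. Second, for every nonempty set $B$ of predictors, any $|B|+1$ or fewer of the donor points $(z_{kj})_{k\in B}$ are affinely independent. In particular there is $u_0\in L$ with $z_1'u_0=1$. For each part we find an event that depends only on the predictors, has the required probability, and on which the conclusion holds w.p.a.1. Fatou's lemma then gives the theorem.

*Part 1.* Apply Lemma 3(1) to the nuisance rows $\operatorname{sign}(b_k)z_k'$, with $q=0$ and $\sigma^2=k_2/2$. With the required probability the predictors surround the oracle. By Lemma 2, $D(\hat w)=D$ w.p.a.1 and the maximizers $u$ of (2) are bounded. For useful $k$ we have $r_k(\hat w)\to0$, so $r_k(\hat w)z_k'u<1$ w.p.a.1. By Lemma 1, $k\notin\hat S$.

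Now let $\lambda\sqrt T\to0$. Then $\sqrt T\,r_1(\hat w)=\sqrt T\,z_1'(\hat w-w^*)$ has a nondegenerate normal limit, so $r_1(\hat w)\ne0$ w.p.a.1. Put $B=\hat S\cup\{1\}$ and $y_k=\hat v_kr_k(\hat w)$, so that $y_1\neq0$. Applying (5) to $\pm u$ for $u\in L$ gives $\sum_{k\in B}y_k\Pi_Lz_k=0$. By general position, $|B|\ge s$.

The lower level loss is strictly convex in $(r_k)_{k\in B}$. So all $w\in\psi(\hat v)$ share these imbalances, and by (5) all are supported on the donors $j$ that minimize $\sum_{k\in B}y_kz_{kj}$. The points of these donors lie in a hyperplane of $\mathbb R^B$. By general position there are at most $|B|$ of them, and they are affinely independent. The imbalances therefore determine $w$, and $\psi(\hat v)=\{\hat w\}$. This argument uses only general position and $r_1(\hat w)\ne0$.

*Parts 2 and 3.* Since $b_1=0$, we have $p(w^*)=0$ and hence $\hat Q(\hat w)\le\hat Q(w^*)$. Put $\xi=\|\hat w-w^*\|$. Then
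$$
c\,\xi^2\le\hat w'\Sigma\hat w-w^{*\prime}\Sigma w^*\le(\hat w-w^*)'(\Sigma-\hat\Sigma)(\hat w+w^*),
$$
so $\xi=O_p(T^{-1/2})$. In particular $D\subset D(\hat w)$ w.p.a.1.

Let $r=r_1(\hat w)$ and $\pi=\sum_{k\ge2}\hat v_k$, and let $\pi_N$ be the part of this sum over nuisance predictors. The point $w^\circ=\hat w-ru_0$ lies in $\Delta$ w.p.a.1 and matches the anchor, so $p(w^\circ)=0$. Using $u_0'\Sigma w^*=0$,
$$
\lambda\pi\le\hat Q(w^\circ)-\hat Q(\hat w)=-r\,u_0'\hat\Sigma(\hat w+w^\circ)=|r|\,O_p(T^{-1/2}). \tag{8}
$$
Useful predictors have $|r_k(\hat w)|\le C\xi$. Applying (5) to $\pm u_0$ therefore gives
$$
|r|\le C(\pi_N+\xi\pi). \tag{9}
$$
Hence $\lambda\pi\le\pi\,O_p(T^{-1/2})$, which proves part 3.

For part 2, suppose first that $\sqrt{k_2/2+1}\le\sqrt d-t$. Apply Lemma 3(2) with $q=0$, $n=k_2$ and $m=1$. With the required probability there is $u\in D$ with $z_1'u=0$ and $b_kz_k'u<0$ for every nuisance $k$. Inserting it in (5) gives $0\le-c\pi_N+C\xi\pi$ w.p.a.1. By (9), $|r|\le C\xi\pi$. By (8), $\lambda\pi\le\pi\,O_p(T^{-1})$. So $\pi=0$ w.p.a.1 if $\lambda T\to\infty$.

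If $\sqrt{k_2/2+k_1}\le\sqrt d-t$, we may take $m=k_1$ and require $z_k'u=0$ for all useful $k$. Then (5) gives $\pi_N=0$ w.p.a.1. So $w^*$ matches all of $\hat S\cup\{1\}$, and Lemma 1(3) gives $\hat S=\emptyset$. ∎

### A.4 Proof of Theorem 2

We leave one predictor out of (2), locate the norm of the maximizer, and then put the predictor back. Constants depend only on $\eta$, and $g$ is a standard normal variable. Let $I_0=\{k\ge2:b_k\ne0\}$ and $q_k=\tau/|b_k|$. By (4), $|I_0|>2d$, so $\tau$ exists and is unique. Define
$$
M(R)=\sum_{k\in I_0}\Phi(-q_k/R),\qquad F(R)=dR^2-\sum_{k\in I_0}\mathbb E(Rg-q_k)_+^2 .
$$
Then $M(1)=d$, and Gaussian integration by parts gives $F'(R)=2R\,(d-M(R))$.

*Step 1: there is $c_1>0$ such that*
$$
F(1)-F(R)\ge c_1d\,(R-1)^2\qquad\text{for all }R\ge0. \tag{10}
$$
Since $M(1)=d$, the $\lceil(2+\eta)d\rceil$-th smallest $q_k$ is at least $a_\eta=-\Phi^{-1}(1/(2+\eta))>0$. By (4), the $\lceil d\rceil$-th smallest is at least $a_0=\eta a_\eta$. So fewer than $d$ indices have $q_k<a_0$, and they contribute at most $d/2$ to $M(1)$. The other indices contribute at least $d/2$.

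Let $\phi$ be the normal density. For $q\ge a_0$ and $0<R\le2$, the inequality $\phi(x)\ge x\Phi(-x)$ gives
$$
\frac{\partial}{\partial R}\log\Phi(-q/R)\ge\frac{q^2}{R^3}\ge\frac{a_0^2}{8}.
$$
Every term of $M$ is increasing. So $M(R)-d$ has the sign of $R-1$, and $|M(R)-d|\ge cd\min\{|R-1|,1\}$. Integrating $F'$ gives (10). Taking $R=0$ gives $F(1)\ge c_1d$.

*Step 2: the norm of the maximizer.* Fix $l\in I_0$ and let $I=I_0\setminus\{l\}$. Let $G$ have rows $\operatorname{sign}(b_k)z_k'$ for $k\in I$, let $q=(q_k)_{k\in I}$, and let $a$ be either $z_1$ or $-z_1$. Consider
$$
\max\{a'u:\ u\in D,\ Gu\le q\}. \tag{11}
$$
We claim that, outside an event of probability $C\varepsilon^{-2}e^{-c\varepsilon^4d}$, its feasible set is bounded and every maximizer has norm within $\varepsilon$ of one.

Let $m=\lceil C_1\varepsilon^{-2}\rceil$ and $\gamma=1/m$, with $C_1$ so large that $\gamma\le\eta/3$ and $15\gamma<c_1\varepsilon^2$. We may assume $\gamma d\ge1$, since otherwise the bound of the theorem is trivial for large $C$. For $\rho\in[0,\infty]$ put
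$$
H(\rho)=\sum_{k\in I}\mathbb E(g-\rho q_k)_+^2 .
$$
This function decreases continuously from $H(0)=|I|/2\ge(1+\gamma)d$ to $H(\infty)=0$. Each use of Lemma 3 below has $t=\gamma\sqrt d/3$, and there are $m+4$ of them, which gives the claimed probability. The first, with right side zero, shows that the feasible set is bounded.

For $i=0,\dots,m+1$, define $x_i=\sqrt{i\gamma d}$ and choose $\rho_i$ with $H(\rho_i)+x_i^2=(1+\gamma)d$. Note that $\rho_{m+1}=\infty$. Apply Lemma 3(1) to the system
$$
Gu\le\rho_iq,\qquad-a'u\le-x_i,
$$
omitting the rows of $G$ when $i=m+1$. Here $\sigma^2=H(\rho_i)+\mathbb E(g+x_i)_+^2\ge(1+\gamma)d$. So none of these systems is solved by a unit vector in $D$.

Let $u$ be feasible in (11), with $R=\|u\|>0$ and $x=a'u/R\ge0$. Let $i$ be the largest index with $x_i\le x$. The unit vector $u/R$ does not solve system $i$, so $1/R>\rho_i$. Hence $i\le m$, $H(1/R)\le H(\rho_i)$ and $x^2\le x_i^2+\gamma d$. Adding, $x^2+H(1/R)\le(1+2\gamma)d$. Multiply by $R^2$, and use that the term of $F$ with index $l$ is at most $R^2/2\le\gamma dR^2$. This gives
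$$
(a'u)^2\le F(R)+3\gamma dR^2. \tag{12}
$$

For a lower bound, put $x_*=\sqrt{F(1)-2\gamma d}>0$. Apply Lemma 3(2) to the system $Gu\le q$, $-a'u\le-x_*$. Since $H(1)\le d-F(1)$,
$$
\sigma^2\le H(1)+x_*^2+1\le(1-\gamma)d .
$$
So the value of (11) is at least $x_*$. By (10) and (12), the norm $R$ of any maximizer satisfies
$$
c_1(R-1)^2\le3\gamma\,(1+R^2).
$$
If $|R-1|\ge\varepsilon$, then $(R-1)^2/(1+R^2)\ge\varepsilon^2/5$, contrary to the choice of $\gamma$. This proves the claim.

*Step 3: putting predictor $l$ back.* Let $U_{-l}(w)$ be $U(w)$ without constraint $l$. The feasible set of (11) is $\tau U_{-l}(w^*)$. Let $E$ be the event that the claim of Step 2 holds for both signs of $a$. It does not depend on $z_l$. On $E$, the set $U_{-l}(w^*)$ is a polytope. It is determined without $z_1$, so for $\varsigma=\pm1$ the function $-\varsigma z_1'u$ almost surely has a unique maximizer $u_\varsigma$ on it. By Step 2,
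$$
1-\varepsilon\le\tau\|u_\varsigma\|\le1+\varepsilon .
$$
The vector $z_l$ is independent of $u_\varsigma$. So on $E$, conditional on $(z_k)_{k\ne l}$, the variable $b_lz_l'u_\varsigma$ is almost surely different from one, and
$$
P\big(b_lz_l'u_\varsigma>1\ \big|\ (z_k)_{k\ne l}\big)=\Phi\Big(\frac{-1}{|b_l|\,\|u_\varsigma\|}\Big). \tag{13}
$$

Now fix predictors in $E$. They surround the oracle, so Lemma 2 applies and $D(\hat w)=D$ w.p.a.1. Let $\hat\varsigma$ be the sign of $r_1(\hat w)$. If $b_1\ne0$, then $\hat\varsigma=\operatorname{sign}(b_1)$ w.p.a.1. If $b_1=0$, the normal limit in Lemma 2 shows that $\hat\varsigma$ takes each of the values $\pm1$ with probability tending to $1/2$. In both cases $r_1(\hat w)\ne0$ w.p.a.1, so $\psi(\hat v)$ is a single point, as in A.3.

The maximizers of (2) at $\hat w$, with constraint $l$ deleted, are those of $-\hat\varsigma z_1'u$ on $U_{-l}(\hat w)$. Inclusion (6) holds for $U_{-l}$ by the same proof. So $U_{-l}(\hat w)\to U_{-l}(w^*)$ in Hausdorff distance, and all these maximizers are within $o_p(1)$ of $u_{\hat\varsigma}$. By Lemma 1(2), w.p.a.1,
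$$
l\in\hat S\quad\Longleftrightarrow\quad b_lz_l'u_{\hat\varsigma}>1 .
$$
The limiting law of $\hat\varsigma$ does not depend on the predictors. Dominated convergence, (13) and the bound on $P(E^c)$ now give the interval in the theorem for $k=l$.

If $b_k=0$, then on the event $E$ for any fixed $l\in I_0$, predictor $k$ is dropped w.p.a.1, as in part 1 of A.3. This gives the interval in that case too.

For the last claim take $\varepsilon=d^{-1/5}/2$, and note that $\sup_{x\ge0}|\Phi(-x/(1\pm\varepsilon))-\Phi(-x)|\le C\varepsilon$. ∎

### A.5 Proof of Theorem 3

We use a two-dimensional version of the small ball method of Mendelson (2015). Suppose $w$ has at most $s$ positive entries and $u\in D(w)$. The entries of $u$ sum to zero and at most $s$ are negative, so $\|u\|_1\le2\sqrt s\,\|u\|$. Let $\mathcal U$ be the set of unit vectors with $\mathbf 1'u=0$ and $\|u\|_1\le2\sqrt s$. Let $f(a,b)=\min\{a_+,b_+,1\}$, a 1-Lipschitz function. For a noise predictor $k$ put
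$$
f_k(w,u)=f\big(r_k(w),\,z_k'u\big),\qquad w\in\Delta,\ u\in\mathcal U .
$$
Both arguments are unchanged by a shift of the noise, so we may take it to be centered.

The pair $(r_k(w),z_k'u)$ is centered and log-concave. Its covariance matrix has trace $2+\|w\|^2\le3$ and determinant $1+\|w\|^2-(w'u)^2\ge1$, so its eigenvalues lie in $[1/3,3]$. An isotropic log-concave density on $\mathbb R^2$ is bounded below by a universal positive constant on the disc of radius $1/9$ (Lovász and Vempala (2007), Theorem 5.14). Hence $\mathbb Ef_k(w,u)\ge3c_0$ for a universal $c_0>0$.

Let
$$
W=\sup_{w\in\Delta,\,u\in\mathcal U}\ \frac1n\sum_k\big(\mathbb Ef_k(w,u)-f_k(w,u)\big),
$$
where the sum is over the noise predictors. The contraction inequality of Maurer (2016) bounds the Rademacher average of 1-Lipschitz functions of vectors by $\sqrt2$ times the Rademacher average of the coordinates, each with its own signs. Together with symmetrization it gives
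$$
\mathbb EW\le\frac{2\sqrt2}{n}\Big(\mathbb E\sup_{w\in\Delta}\sum_k\omega_kr_k(w)+\mathbb E\sup_{u\in\mathcal U}\sum_k\omega_kz_k'u\Big),
$$
where the $\omega_k$ are independent random signs.

The first supremum is attained at one of the $J$ vertices, so its expectation is at most $C\sqrt{n\log(eJ)}$. For the second, let $\zeta=n^{-1/2}\sum_k\omega_kz_k$, whose coordinates are sub-Gaussian. Let $B^2$ be the sum of its $s$ largest squared coordinates. The other coordinates are at most $B/\sqrt s$ in absolute value, so $\zeta'u\le3B$ on $\mathcal U$. By convexity, for small $c$,
$$
\mathbb Ee^{cB^2/s}\le\frac1s\sum_{j=1}^J\mathbb Ee^{c\zeta_j^2}\le\frac{2J}{s},
$$
so $\mathbb EB^2\le Cs\log(eJ/s)$. Since $\log(eJ)\le s\log(eJ/s)$, we get $\mathbb EW\le C\sqrt{s\log(eJ/s)/n}$. This is at most $c_0$ if the constant in the theorem is large enough. By the bounded differences inequality, $W\le2c_0$ with probability at least $1-e^{-2c_0^2n}$.

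This event depends only on the noise predictors. On it, each pair $(w,u)\in\Delta\times\mathcal U$ has a noise predictor $k$ with $f_k(w,u)\ge c_0$, and so with $r_k(w)z_k'u\ge c_0^2$. If $\hat w$ has at most $s$ positive entries, every feasible $u$ in (2) therefore has $\|u\|\le c_0^{-2}$. Take a maximizer $u$ and any $k\in\hat S$. By Lemma 1(1) and $\mathbf 1'u=0$,
$$
1=r_k(\hat w)\,z_k'u\le|r_k(\hat w)|\,\frac{\operatorname{range}(z_k)}{2}\,\|u\|_1\le|r_k(\hat w)|\operatorname{range}(z_k)\,\frac{\sqrt s}{c_0^2}.\qquad∎
$$
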